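\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\vol}{\mathsf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Max-min estimators under general shape constraints]{Limit distribution theory for max-min estimators under general shape constraints}
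\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit theory of Han and Zhang for multiple isotonic regression rests on a max-min formula. We show that such a formula is available for every shape constraint given by a convex cone of functions that is stable under zooming and contains the relevant monomial with both signs. It defines a tuning-free estimator $\hat\theta_n$ of the value, or of a derivative, $\theta_0$ of the regression function at an interior point. For univariate monotone functions it is a least squares estimator.

Under random design there is a dichotomy. Either noiseless observations at finitely many random points almost surely leave $\theta_0$ unbounded on one side, or the following holds in every dimension $d$. Suppose that the errors have more than two moments, and that the regression function has a local expansion of orders $\alpha_1,\ldots,\alpha_d$ and can be perturbed in both directions inside the cone. Then, for the function value,
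\[
n^{1/(2+\sum_k\alpha_k^{-1})}(\hat\theta_n-\theta_0)
\]
converges to a continuous limit law, and the rate is locally minimax. Unequal orders require the cone to be stable under coordinatewise zooming. An analogous statement holds for derivatives when the orders are equal.

Under a condition on the leading term, and given its orders, two further max-min formulas form an asymptotically exact confidence interval that requires no estimate of the error variance, the design density or any derivative. We verify all conditions at nondegenerate points for isotonic regression, convex regression and its gradient, and monotone vector fields, in every dimension, and for univariate $m$-monotone regression and its derivatives.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Pointwise limit theorems under shape restrictions have been obtained one constraint at a time. For univariate monotone functions, the maximum likelihood and least squares estimators converge at rate $n^{-1/3}$ to the Chernoff distribution \cite{rao,brunk}, with faster rates where derivatives vanish \cite{wright}. For univariate convex functions the rate is $n^{-2/5}$, and the limit is described by an invelope process \cite{gjw}. For higher order monotonicity, the theory in \cite{bw07} depends on a conjecture about Hermite interpolation. Results of this kind are the basis of inference without tuning parameters \cite{bw01,dhs}.

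In several dimensions, Han and Zhang \cite{hz} obtained a limit theory for coordinatewise monotone regression. They studied the block estimator of \cite{fln} (see also \cite{dz}), which takes a maximum over lower corners and a minimum over upper corners of averages of the responses over rectangles. Their theory led to pivotal confidence intervals \cite{dhz}. Additive monotone models on lattices are treated in \cite{ren}.

The block estimator is built from the order structure, and it does not suggest what to do under other constraints. Least squares is not a general substitute: in convex regression it is suboptimal in the worst case for $d\geq4$ \cite{kggs,wang}. We know of no pointwise limit theorem for a tuning-free estimator that covers convex regression in every dimension, the gradient of a multivariate convex function, or monotone vector fields. This paper gives one theorem that covers all of them.

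We observe
\begin{align}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{align}
where $f_0$ belongs to a convex cone $\cF$ of functions on $B=[-1,1]^d$. To describe the estimator, let the target be $\theta_0=f_0(0)$. Given a block $Q_h$ centered at $0$, consider the functions in $\cF$ that equal $1$ at $0$, and take the one with the smallest sum of squares over the design points in $Q_h$. Call its values $w_{h,i}^+$. Define $w_{h,i}^-$ in the same way from the cone $-\cF$. The $w_h^+$-weighted mean of the responses is never biased downwards, and the $w_h^-$-weighted mean is never biased upwards. We let a maximizer choose the block for the second mean and a minimizer choose the block for the first, and we pool the two:
\begin{align}\label{intro:est}
\hat\theta_n=\sup_h\inf_{h'}\frac{\sum_i(w^-_{h,i}+w^+_{h',i})Y_i}{\sum_i(w^-_{h,i}+w^+_{h',i})}.
\end{align}
For nondecreasing functions on $[-1,1]$, the weights are the indicators of $[-h,0]$ and $[0,h']$, and (\ref{intro:est}) is the classical max-min formula for the least squares estimator (LSE). For convex functions, the weights approach a flat kernel and a cone-shaped kernel.

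Our results concern an arbitrary cone that is stable under zooming in on $0$ (Assumption \ref{a:shape}).
\begin{enumerate}
\item \emph{Limit distribution} (Theorem \ref{thm:limit}). Call the constraint \emph{informative} if, with positive probability, some finite noiseless sample bounds $\theta_0$ from both sides. Under random design, every informative constraint has a limit distribution theory at the regular points described in Assumption \ref{a:regular}. If the cone is stable under coordinatewise zooming, an averaged version of (\ref{intro:est}) adapts to the smoothness in each coordinate and to the intrinsic dimension, with the rates of \cite{hz}.
\item \emph{Inference} (Theorem \ref{thm:pivot}). Multiplying $w^-$ by a constant $\kappa$ moves the estimator up or down. When the leading term of $f_0$ enters the limit only through scale factors, two values of $\kappa$ give an asymptotically exact confidence interval. They depend on the orders of the expansion, and no nuisance parameter is estimated.
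\item \emph{Optimality} (Theorem \ref{thm:lower}). The rate is locally minimax. For a constraint that is not informative, no estimator has a confidence interval that is bounded and honest given the design.
\end{enumerate}
For example, let $f_0$ be convex and $C^2$ near $0$ with positive definite Hessian. In every dimension we obtain
\[
n^{2/(d+4)}(\hat\theta_n-f_0(0))\rightsquigarrow\Big\{\frac{\sigma^4}{\pi_0^2}\prod_{k=1}^d\frac{\partial_k^2f_0(0)}{2}\Big\}^{1/(d+4)}\,\mathbb{D},
\]
where $\pi_0$ is the design density at $0$ and the law of $\mathbb{D}$ depends only on $d$. Each partial derivative has a limit law at rate $n^{-1/(d+4)}$.

The proofs use no explicit description of $\cF$. Three general facts take its place. The weights of nested blocks satisfy a Pythagorean inequality, which makes the noise process no rougher than a random walk. The weights obey a law of large numbers, by exchangeability and convexity alone. Finally, any one-sided weight vector has a bias at least as large as the local modulus of continuity, which supplies the drift that localizes the estimator.

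Several ingredients have a long history. Linear estimators derived from least favorable functions are due to Donoho \cite{donoho}; see also \cite{ak}. Kernels with one-sided bias under shape constraints were used by D\"umbgen \cite{dumbgen}, and in several dimensions by \cite{dms}. Local moduli serve as benchmarks for univariate monotone and convex functions in \cite{clx,cl}. Max-min combinations of linear estimators occur in \cite{jn}, and in \cite{chatterjee} for trend filtering. These works give risk bounds or conservative confidence statements rather than limit laws. Our proof also uses a form of the switching relation \cite{groeneboom}, and follows the localization scheme of \cite{rao,hz}. What is new is the estimator (\ref{intro:est}) and a distribution theory that holds for all these cones at once.

Section \ref{sec:limit} states the limit theory and the examples, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:outline} outlines the proofs, and Section \ref{sec:discussion} discusses the scope of the results. Sections \ref{sec:proof1}--\ref{sec:aux} contain the proofs.

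\subsection{Notation}

Products, quotients and inequalities between vectors in $\R^d$ are coordinatewise, and $\bm1=(1,\ldots,1)$. For $h\in(0,\infty)^d$, let $Q_h=\prod_k[-h_k,h_k]$ and $\vol(h)=\prod_kh_k$. Euclidean norms and inner products are written $|\cdot|$ and $\ip{\cdot}{\cdot}$, or with a dot in $\R^q$. For a configuration $\bm x=(x^1,\ldots,x^\ell)$ we put $f(\bm x)=(f(x^1),\ldots,f(x^\ell))$. The symbols $X,Y,\xi$ stand for the full vectors of design points, responses and errors. A statement with $\pm$ is made for both signs. Constants $c,C>0$ may change from line to line, and do not depend on $n$ or on the block. We set $1/\infty=0$. Probabilities are taken in the completed probability space, and $\rightsquigarrow$ denotes weak convergence.

\section{Limit distribution theory}\label{sec:limit}

\subsection{The constraint and the estimator}

We place the point of interest at the center of $B$. For another interior point, one restricts the data to a cube centered there. Responses take values in $\R^q$.

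\begin{assumption}\label{a:shape}
$\cF$ is a convex cone of bounded Borel functions $B\to\R^q$, and $T$ is a linear functional on its span. The set $\cH$ of zooms and the order $\nu$ are of one of two kinds:
\[
\text{(I)}\ \ \cH=\{a\bm1:a>0\},\ \nu\in\{0,1,2,\ldots\};\qquad\text{(II)}\ \ \cH=(0,\infty)^d,\ \nu=0.
\]
\begin{enumerate}
\item If $f\in\cF$, $h\in\cH$ and $h\leq\bm1$, then $f(h\,\cdot)\in\cF$ and $Tf(h\,\cdot)=h_1^\nu Tf$.
\item There is a polynomial $e$ with $\pm e\in\cF$, $Te=1$ and $e(hx)=h_1^\nu e(x)$ for $h\in\cH$.
\item $\cF$ is separable in the topology generated by $T$ and the point evaluations.
\end{enumerate}
\end{assumption}

The target is $\theta_0=Tf_0$. The basic cases are $Tf=f(0)$ with $e=1$, and $Tf=\partial_1f(0)$ with $e(x)=x_1$. Condition (3) only ensures measurability, and it holds for every cone of continuous functions.

For $\bm x\in B^\ell$ define the closed convex sets and their points of minimal norm
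\begin{align}\label{def:w}
\cC^\pm(\bm x)=\mathrm{cl}\{f(\bm x):f\in\pm\cF,\ Tf=1\},\qquad w^\pm(\bm x)=\operatorname*{arg\,min}_{z\in\cC^\pm(\bm x)}|z|.
\end{align}
We call $(\cF,T)$ \emph{informative} if, for some $\ell$, both $w^+(\bm x)$ and $w^-(\bm x)$ are nonzero on a set of configurations of positive Lebesgue measure. By Lemma \ref{lem:w} below and the proof of Theorem \ref{thm:lower}(2), this says that the values $f(\bm x)$ bound $Tf$ from both sides.

For $h\in\cH$ with $h\leq\bm1$, let $I_h=\{i:X_i\in Q_h\}$ and
\[
w_h^\pm=h_1^\nu\,w^\pm\big((X_i/h)_{i\in I_h}\big),
\]
extended by zeros to all $i\leq n$. The weights used by the estimator are
\[
\bar w_h^\pm=w_h^\pm\quad\text{in case (I)},\qquad\bar w_h^\pm=\int_{(0,1]^d}w^\pm_{ah}\dd a\quad\text{in case (II)}.
\]
Thus in case (II) we average over all centered sub-rectangles of $Q_h$. Put $N_h^\pm=\ip{\bar w_h^\pm}{e(X)}$. For $\kappa>0$ define
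\begin{align}\label{def:est}
\hat\theta_n(\kappa)=\sup_{h:N_h^->0}\ \inf_{h':N^+_{h'}>0}\frac{\ip{\kappa\bar w_h^-+\bar w_{h'}^+}{Y}}{\kappa N_h^-+N^+_{h'}},\qquad\hat\theta_n=\hat\theta_n(1).
\end{align}
If one of the index sets is empty, the estimator is set to $0$. It uses neither the error distribution nor the design density.

\begin{lemma}\label{lem:w}
Under Assumption \ref{a:shape}, the following hold for $w=w^\pm(\bm x)$.
\begin{enumerate}
\item $\ip{w}{e(\bm x)}=|w|^2\leq|e(\bm x)|^2$, and $\pm\big(\ip{w}{f(\bm x)}-|w|^2Tf\big)\geq0$ for all $f\in\cF$.
\item $|z-w|^2\leq|z|^2-|w|^2$ for all $z\in\cC^\pm(\bm x)$.
\item If $\bm x$ is split into $\bm x'$ and $\bm x''$, then $|w|^2\geq|w^\pm(\bm x')|^2+|w^\pm(\bm x'')|^2$.
\item If $h\leq h'\leq\bm1$ are in $\cH$, then $|w_{h'}^\pm-w_h^\pm|^2\leq|w^\pm_{h'}|^2-|w_h^\pm|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:remaining}.
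\end{proof}

By (1) and the zoom property, for every design,
\begin{align}\label{onesided}
\ip{w_h^\pm}{e(X)}=|w_h^\pm|^2,\qquad\pm\big(\ip{w_h^\pm}{f(X)}-|w_h^\pm|^2\,Tf\big)\geq0\quad(f\in\cF).
\end{align}

The next lemma produces the kernels that appear in the limit.

\begin{lemma}\label{lem:kernel}
Under Assumption \ref{a:shape}, there are $g^\pm\in L_2(B;\R^q)$ with the following properties. Let $\bm U_\ell$ consist of $\ell$ independent uniform points in $B$.
\begin{enumerate}
\item $g^\pm(\bm U_\ell)\in\cC^\pm(\bm U_\ell)$ almost surely, for every $\ell$.
\item $\ell^{-1}\E|w^\pm(\bm U_\ell)-g^\pm(\bm U_\ell)|^2\to0$. In particular, $\int_B g^\pm\cdot e=\int_B|g^\pm|^2$.
\item $(\cF,T)$ is informative if and only if $g^+\neq0$ and $g^-\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:remaining}.
\end{proof}

\subsection{Assumptions on the model}

Fix $1\leq s\leq d$ and orders $0<\alpha_1,\ldots,\alpha_s<\infty=\alpha_{s+1}=\cdots=\alpha_d$. In case (I) we require $s=d$ and $\alpha_1=\cdots=\alpha_d=\alpha>\nu$. Put
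\[
r(\omega)=(\omega^{1/\alpha_1},\ldots,\omega^{1/\alpha_d}),\qquad\gamma=\sum_k\alpha_k^{-1},\qquad\beta=1-\nu/\alpha_1,
\]
and let $\mathcal{X}=\{x\in\R^d:|x_k|\leq1\text{ for }k>s\}$.

\begin{assumption}\label{a:regular}
$f_0\in\cF$, and the following two conditions hold.
\begin{enumerate}
\item[(B1)] There are $f_\ast$ with $\pm f_\ast\in\cF$ and $Tf_\ast=\theta_0$, and a function $\psi$, such that as $\omega\downarrow0$,
\[
\omega^{-1}(f_0-f_\ast)(r(\omega)x)\to\psi(x)\quad\text{uniformly on compact subsets of }\mathcal{X}.
\]
\item[(B2)] There are $C_0\geq1$ and $\omega_0>0$ such that for every $0<\omega\leq\omega_0$ one can find $f^\pm_\omega\in\cF$ with
\[
Tf^\pm_\omega=\theta_0\pm\omega^\beta,\qquad|f_\omega^\pm-f_0|\leq C_0\,\omega\,\bm1_{Q_{r(C_0\omega)}}.
\]
\end{enumerate}
\end{assumption}

Condition (B1) is a Taylor expansion of the type used in \cite{hz}, with intrinsic dimension $s$. Its leading term $\psi$ is locally bounded and satisfies $\psi(r(a)x)=a\psi(x)$. Condition (B2) says that, at the scale of this expansion, the constraint leaves room to move $\theta_0$ in both directions. For a strict monotonicity or convexity constraint this is achieved by adding a small bump.

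\begin{assumption}\label{a:design}
The pairs $(X_i,\xi_i)$ are i.i.d. The $X_i$ have a density $\pi$ that is bounded away from $0$ and $\infty$ on $B$. For some $p>2$ and $\tau<\infty$, we have $\E(\xi_i\mid X_i)=0$ and $\E(|\xi_i|^p\mid X_i)\leq\tau^p$. At every point of $\{x\in B:x_1=\cdots=x_s=0\}$, the functions $\pi$ and $x\mapsto\mathrm{Cov}(\xi_i\mid X_i=x)$ are continuous and equal to constants $\pi_0$ and $\sigma^2I_q$, with $\sigma>0$.
\end{assumption}

When $s=d$, the last condition concerns only the point $0$.

\subsection{Limit distribution theory}

Let $\cT=\cH\cap\mathcal{X}$, and extend $g^\pm$ by zero outside $B$. For $t\in\cT$ put $g_t^\pm(x)=t_1^\nu g^\pm(x/t)$. Let $\bar g_t^\pm=g_t^\pm$ in case (I), and $\bar g^\pm_t=\int_{(0,1]^d}g^\pm_{at}\dd a$ in case (II). With $\mathbb{W}$ a standard $\R^q$-valued white noise on $\R^d$, define
\[
N^\pm(t)=\int\bar g_t^\pm\cdot e,\qquad D^\pm(t)=\int\bar g_t^\pm\cdot\psi,\qquad Z^\pm(t)=\int\bar g_t^\pm\cdot\mathrm{d}\mathbb{W}.
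\]
We use the continuous versions of $Z^\pm$ provided by Proposition \ref{prop:compact}. The limit variable is
\begin{align}\label{def:S}
\mathbb{S}_\kappa=\sup_{t\in\cT}\inf_{t'\in\cT}\frac{\kappa\{Z^-(t)+D^-(t)\}+Z^+(t')+D^+(t')}{\kappa N^-(t)+N^+(t')},
\end{align}
and the rate is
\[
\delta_n=\omega_n^\beta,\qquad\omega_n=\Big(\frac{\sigma^2}{n\pi_0}\Big)^{1/(2+\gamma)}.
\]

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{a:shape}--\ref{a:design} hold and that $(\cF,T)$ is informative. For every $\kappa>0$, the variable $\mathbb{S}_\kappa$ is almost surely finite and has a continuous distribution function, and
\[
\delta_n^{-1}\big(\hat\theta_n(\kappa)-\theta_0\big)\rightsquigarrow\mathbb{S}_\kappa.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

In case (I) the rate is $n^{-(\alpha-\nu)/(2\alpha+d)}$. In case (II) it is $n^{-1/(2+\sum_{k\leq s}\alpha_k^{-1})}$. The estimator does not use $s$ or the $\alpha_k$, and no logarithmic factor is lost.

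We say that the drift is \emph{separable}, with constants $c^\pm$ and scales $\lambda_k>0$, if
\begin{align}\label{separable}
\begin{aligned}
\int_Bg^\pm\cdot\psi&=\pm c^\pm\lambda,\quad\lambda_1=\cdots=\lambda_d=\lambda&&\text{in case (I)},\\
\int_Bg^\pm(x)\cdot\psi(tx)\dd x&=\pm\sum_{k\leq s}c_k^\pm\lambda_kt_k^{\alpha_k}\quad(t\in\cT)&&\text{in case (II)}.
\end{aligned}
\end{align}
This is useful when the constants $c^\pm$ are known, as they are in all the examples below. Let $\mathbb{D}_\kappa$ be the variable (\ref{def:S}) with all $\lambda_k$ replaced by $1$. With the same replacement, let
\[
\mathbb{L}=\frac{\sup_{t\in\cT}\{-Z^+(t)-D^+(t)\}}{\sup_{t\in\cT}\{Z^-(t)+D^-(t)\}}.
\]
The laws of $\mathbb{D}_\kappa$ and $\mathbb{L}$ depend only on $(\cF,T,\cH)$, the orders $\alpha_k$ and the constants $c^\pm$.

\begin{theorem}\label{thm:pivot}
In the setting of Theorem \ref{thm:limit}, suppose that the drift is separable.
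\begin{enumerate}
\item $\mathbb{S}_\kappa=_dK\,\mathbb{D}_\kappa$, where
\[
K=\lambda^{\frac{d+2\nu}{2\alpha+d}}\ \text{ in case (I)},\qquad K=\Big(\prod_{k\leq s}\lambda_k^{1/\alpha_k}\Big)^{\frac1{2+\gamma}}\ \text{ in case (II)}.
\]
\item $\mathbb{L}$ has a continuous law on $(0,\infty)$. Let $0<\eta<1$, and let $\kappa_1,\kappa_2$ be its $\eta/2$ and $1-\eta/2$ quantiles. Then
\[
\Prob\big(\hat\theta_n(\kappa_1)\leq\theta_0\leq\hat\theta_n(\kappa_2)\big)\to1-\eta,\qquad\hat\theta_n(\kappa_2)-\hat\theta_n(\kappa_1)=\mathcal{O}_{\mathbf P}(\delta_n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

The quantiles do not involve $\sigma$, $\pi_0$ or the $\lambda_k$. Self-normalization of a different kind, by the size of the selected block and an estimate of $\sigma$, is used for isotonic regression in \cite{dhz}.

\subsection{Examples}

In each example we describe $\cF$, $T$ and a family of regression functions.

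\begin{example}[Isotonic regression; case (II)]\label{ex:iso}
$\cF$ consists of the Borel coordinatewise nondecreasing functions, and $Tf=f(0)$. The function $f_0\in\cF$ satisfies (B1) with $f_\ast=f_0(0)$ and $\psi(x)=\sum_{k\leq s}\lambda_k\,\mathrm{sgn}(x_k)|x_k|^{\alpha_k}$, $\lambda_k>0$.
\end{example}

\begin{example}[Convex regression; case (II)]\label{ex:cvx}
$\cF$ consists of the continuous convex functions, and $Tf=f(0)$. The function $f_0\in\cF$ satisfies (B1) with $f_\ast$ affine. Either $\psi(x)=\sum_{k\leq s}\lambda_k|x_k|^{\alpha_k}$ with $\lambda_k>0$ and $\alpha_k>1$, or $\psi$ is a positive definite quadratic form in $x_1,\ldots,x_s$ with diagonal coefficients $\lambda_k$, and $\alpha_1=\cdots=\alpha_s=2$.
\end{example}

\begin{example}[Gradient of a convex function; case (I)]\label{ex:grad}
$\cF$ consists of the continuous convex functions that are differentiable at $0$, and $Tf=\partial_1f(0)$. The function $f_0\in\cF$ is $C^2$ near $0$ with positive definite Hessian. Here $\nu=1$, $\alpha=2$, and the rate is $n^{-1/(d+4)}$.
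\end{example}

\begin{example}[Monotone vector fields; case (I)]\label{ex:field}
$\cF$ consists of the continuous $f:B\to\R^d$ with $(f(x)-f(y))\cdot(x-y)\geq0$, and $Tf$ is the first coordinate of $f(0)$. The function $f_0\in\cF$ is $C^1$ near $0$, and the symmetric part of its Jacobian at $0$ is positive definite. Here $\nu=0$, $\alpha=1$, and the rate is $n^{-1/(d+2)}$. This class contains the continuous gradients of convex functions.
\end{example}

\begin{example}[Higher order monotonicity; case (I)]\label{ex:m}
Let $d=1$ and $0\leq\nu<m$. The cone $\cF$ consists of the $C^m$ functions with $f^{(m)}\geq0$, and $Tf=f^{(\nu)}(0)$. The function $f_0\in\cF$ has $f_0^{(m)}(0)>0$. Here $\alpha=m$, and the rate is $n^{-(m-\nu)/(2m+1)}$.
\end{example}

\begin{proposition}\label{prop:examples}
In Examples \ref{ex:iso}--\ref{ex:m}, Assumptions \ref{a:shape} and \ref{a:regular} hold, $(\cF,T)$ is informative, and the drift is separable with constants $c^\pm$ that depend on $f_0$ only through the orders $\alpha_k$. In Example \ref{ex:iso}, $g^\pm$ is the indicator of $\pm[0,1]^d$. In Example \ref{ex:cvx},
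\begin{align}\label{cvxkernel}
g^+(x)=1,\qquad g^-(x)=1-\frac{d+2}{d+1}\max_k|x_k|.
\end{align}
\end{proposition}
\begin{proof}
See Section \ref{sec:remaining}.
\end{proof}

Hence Theorems \ref{thm:limit} and \ref{thm:pivot} apply to all five examples under Assumption \ref{a:design}. Subharmonic functions in dimension $d\geq2$ give a constraint that is not informative, because harmonic polynomials interpolate arbitrary values at distinct points.

\subsection{A finite-sample bound}

In case (I) the estimator balances bias and variance for every design and every $f_0\in\cF$, with no regularity condition. Let
\[
b_h^\pm=\pm\big(\ip{w_h^\pm}{f_0(X)}/N_h^\pm-\theta_0\big)\geq0.
\]

\begin{proposition}\label{prop:oracle}
Let Assumption \ref{a:shape} hold in case (I), and let $f_0\in\cF$. Fix a design for which both index sets in (\ref{def:est}) are nonempty. If the errors are independent and centered with $\E|\xi_i|^p\leq\tau^p$ for some $p>2$, then
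\[
\E|\hat\theta_n-\theta_0|\leq\sum_\pm\ \inf_{h:N_h^\pm>0}\Big\{b_h^\pm+\frac{C_p\tau}{(N_h^\pm)^{1/2}}\Big\},
\]
where $C_p$ depends only on $p$.
\end{proposition}
\begin{proof}
See Section \ref{sec:remaining}.
\end{proof}

\section{Local asymptotic minimax lower bound}\label{sec:lower}

The first part of the next theorem shows that the rate in Theorem \ref{thm:limit} cannot be improved. The second shows that informativeness is necessary.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{a:shape} hold. Suppose that the $X_i$ are i.i.d. with a bounded density $\pi$ on $B$, and that the errors are i.i.d. $\mathcal{N}(0,\sigma^2I_q)$ and independent of the design.
\begin{enumerate}
\item Under (B2) and Assumption \ref{a:design}, there is $C<\infty$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{f\in\cF:\ \int|f-f_0|^2\pi\leq C\sigma^2/n}\delta_n^{-1}\,\E_f|\tilde\theta_n-Tf|>0.
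\]
\item Suppose that $(\cF,T)$ is not informative. For every $n$ and almost every design, any interval that covers $Tf$ with conditional probability at least $1-\eta$ for all $f\in\cF$ is unbounded with conditional probability at least $1-\eta$, under every $f\in\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

\section{Outline of the proofs}\label{sec:outline}

The max-min formula can be decoupled into two maxima. For a candidate value $\theta$, the numbers
\[
\sup_h\ip{\bar w_h^+}{\theta e(X)-Y}\qquad\text{and}\qquad\sup_h\ip{\bar w^-_h}{Y-\theta e(X)}
\]
measure the evidence that $\theta$ is too large and too small, respectively. The estimator $\hat\theta_n(\kappa)$ is the point at which the first equals $\kappa$ times the second. It therefore suffices to find the joint limit of the two maxima at $\theta=\theta_0+\delta_nu$ for a fixed $u$. This takes three steps.

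\noindent(a) \emph{Blocks of the critical size.} By Lemma \ref{lem:kernel}, the weights are close in mean square to a fixed kernel, which gives finite-dimensional convergence. In case (I), tightness follows from the Pythagorean inequality in Lemma \ref{lem:w}(4). In case (II) the rectangles are not totally ordered, and tightness comes from the averaging.

\noindent(b) \emph{Large or elongated blocks.} We apply (\ref{onesided}) to the perturbed function $f_\omega^+$ of (B2). If the perturbation occupies a small part of the block, it has little effect on the weighted mean, but it raises the target by $\omega^\beta$. Since the bias at $f^+_\omega$ is nonnegative, the bias at $f_0$ must be at least of order $\omega^\beta$. This produces a drift that dominates the noise.

\noindent(c) \emph{Small blocks.} The maxima involve weighted sums and not weighted means, so small blocks contribute little. The limiting maxima are strictly positive by a zero-one law. Hence small blocks do not attain them.

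\section{Discussion and final remarks}\label{sec:discussion}

The theory concerns the estimator (\ref{def:est}). When it is computed at every point, the resulting function need not satisfy the shape constraint. For $d\geq2$ it differs from the LSE, and also from the block estimator of \cite{hz}. We prove nothing here about the limit law of the multivariate LSE.

The confidence interval of Theorem \ref{thm:pivot} is exact asymptotically at each fixed regular $f_0$. We do not claim uniform coverage over $\cF$. Its critical values depend on the orders $\alpha_k$. At the nondegenerate smooth points of the examples, these all equal the order of the constraint.

The limit theorem is for random designs. On a lattice, Proposition \ref{prop:oracle} still applies, but the weights can exploit collinear design points, so the kernels may differ from those of Lemma \ref{lem:kernel}. It would be interesting to know which constraints exhibit the lattice phase transitions found in \cite{hz}.

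\section{Proof of Theorem \ref{thm:limit}}\label{sec:proof1}

Write $r=r(\omega_n)$ and $n_\ast=n\pi_0\vol(r)=\sigma^2/\omega_n^2$, and note that $\delta_nr_1^\nu=\omega_n$. Let $\cT_n=\{t\in\cH:rt\leq\bm1\}$. For integers $L\geq1$ let $\cT^L=\{t\in\cT:2^{-L}\bm1\leq t\leq2^L\bm1\}$. Put
\[
V(t)=\vol(t)\,t_1^{2\nu},\qquad H(t)=\max_{k\leq s}t_k^{\alpha_k},\qquad\psi_n(x)=\omega_n^{-1}(f_0-f_\ast)(rx).
\]
Define the normalized weights $z_n^\pm(t)=n_\ast^{-1/2}r_1^{-\nu}w^\pm_{rt}$, and define $\bar z_n^\pm(t)$ in the same way from $\bar w^\pm_{rt}$. Set
\[
N_n^\pm(t)=\frac{\ip{\bar z_n^\pm(t)}{e(X/r)}}{n_\ast^{1/2}},\quad D_n^\pm(t)=\frac{\ip{\bar z_n^\pm(t)}{\psi_n(X/r)}}{n_\ast^{1/2}},\quad Z_n^\pm(t)=\frac{\ip{\bar z_n^\pm(t)}{\xi}}{\sigma}.
\]
Since $\pm f_\ast\in\cF$, (\ref{onesided}) gives $\ip{\bar w_h^\pm}{f_\ast(X)}=\theta_0N_h^\pm$ and $\pm D_n^\pm\geq0$. Consequently
\begin{align}\label{rescale}
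\ip{\bar w^\pm_{rt}}{Y-(\theta_0+\delta_nu)e(X)}=\frac{\sigma^2}{\delta_n}\big\{Z_n^\pm(t)+D_n^\pm(t)-uN_n^\pm(t)\big\}.
\end{align}
Define
\[
\U_n^\pm(t;u)=\pm\big\{uN_n^\pm(t)-D_n^\pm(t)-Z_n^\pm(t)\big\},\qquad M_n^\pm(u)=\sup_{t\in\cT_n:N_n^\pm(t)>0}\U_n^\pm(t;u).
\]
Let $\U^\pm(t;u)$ and $M^\pm(u)=\sup_{t\in\cT}\U^\pm(t;u)$ be the same expressions for the limit processes. We write $M^\pm_{n,L}(u)$ and $M_L^\pm(u)$ for the suprema over $\cT^L$.

Let $\hat u_n=\delta_n^{-1}(\hat\theta_n(\kappa)-\theta_0)$. When the index sets in (\ref{def:est}) are nonempty, (\ref{rescale}) gives the switching relations
\begin{align}\label{switch}
\kappa M_n^-(u)<M_n^+(u)\ \Rightarrow\ \hat u_n\leq u,\qquad\kappa M_n^-(u)>M_n^+(u)\ \Rightarrow\ \hat u_n\geq u.
\end{align}
Indeed, in the first case there is one $t'$ with $\kappa\U_n^-(t;u)<\U_n^+(t';u)$ for all $t$. In the second there is one $t$ for which the reverse inequality holds for all $t'$. The same relations link $\mathbb{S}_\kappa$ with $M^\pm$.

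Replacing $(\cF,f_0,\xi,u)$ by its negative interchanges the two signs. We therefore prove estimates for the sign $+$ and omit the superscript.

\subsection{Compact convergence}

By Lemma \ref{lem:w}(1) and the upper bound on $\pi$,
\begin{align}\label{normbound}
|z_n(t)|^2\leq Ct_1^{2\nu}\,\#I_{rt}/n_\ast,\qquad\E|z_n(t)|^2\leq CV(t)\qquad(t\in\cT_n).
\end{align}

\begin{lemma}\label{lem:approx}
For each $t\in\cT$, $\E|\bar z_n(t)-n_\ast^{-1/2}\bar g_t(X/r)|^2\to0$.
\end{lemma}
\begin{proof}
Let $h=rt$ and $\bm x=(X_i/h)_{i\in I_h}$. Given $I_h$, the law of $\bm x$ is absolutely continuous. So $g(\bm x)\in\cC(\bm x)$ almost surely by Lemma \ref{lem:kernel}(1), and Lemma \ref{lem:w}(2) gives
\[
\E|w(\bm x)-g(\bm x)|^2\leq\E|g(\bm x)|^2-\E|w(\bm x)|^2.
\]
Since $\pi\to\pi_0$ uniformly on $Q_h$, the first term on the right is $n_\ast\vol(t)(\int|g|^2+o(1))$.

For the second term, split off the constant part $\inf_{Q_h}\pi$ of the density on $Q_h$. On an enlarged probability space, $\bm x$ then contains an i.i.d. uniform subsample whose size is binomial with mean $(1+o(1))2^dn_\ast\vol(t)\to\infty$. By Lemma \ref{lem:w}(3) and Lemma \ref{lem:kernel}(2),
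\[
\E|w(\bm x)|^2\geq n_\ast\vol(t)\Big(\int|g|^2-o(1)\Big).
\]
Hence $\E|z_n(t)-n_\ast^{-1/2}g_t(X/r)|^2\to0$, which is the claim in case (I). In case (II), apply this at $at$ and integrate over $a$, using Jensen's inequality and dominated convergence with the bound (\ref{normbound}).
\end{proof}

\begin{proposition}\label{prop:compact}
For each $L$, the six processes $N_n^\pm,D_n^\pm,Z_n^\pm$ converge jointly in $\ell^\infty(\cT^L)$ to continuous versions of $N^\pm,D^\pm,Z^\pm$.
\end{proposition}
\begin{proof}
For fixed $t$, Lemma \ref{lem:approx} lets us replace $\bar z_n(t)$ by $n_\ast^{-1/2}\bar g_t(X/r)$, with an error $o_{\mathbf P}(1)$ in each process. For integrable $\phi$ with compact support in $\mathcal{X}$, we have $n_\ast^{-1}\sum_i\phi(X_i/r)\to\int\phi$ in $L_1$. This follows from a variance bound for bounded $\phi$, and by truncation in general. Together with (B1), it gives $N_n(t)\to N(t)$ and $D_n(t)\to D(t)$ in probability.

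The sums $\sigma^{-1}n_\ast^{-1/2}\sum_i\bar g^\pm_t(X_i/r)\cdot\xi_i$ have covariances converging to those of $Z^\pm$. They satisfy Lindeberg's condition, because $\bar g_t^\pm\in L_2$ and the conditional $p$-th moments of the errors are bounded. This proves joint finite-dimensional convergence. It remains to prove asymptotic equicontinuity.

\emph{Case (I).} Here $N_n(t)=|z_n(t)|^2$ is nondecreasing in $t$, and its limit $V(t)\int|g|^2$ is continuous. So $N_n$ converges uniformly on $\cT^L$. Lemma \ref{lem:w}(4) gives
\[
|z_n(t)-z_n(t')|^2\leq|N_n(t)-N_n(t')|.
\]
Equicontinuity of $D_n$ follows by the Cauchy--Schwarz inequality. For $Z_n$, divide $\cT^L$ into $J$ equal closed intervals. With probability tending to one, $N_n$ increases by at most $C_L/J$ on each of them. Conditionally on such a design, Lemma \ref{lem:chain} bounds the $L_p$ norm of the largest of the $J$ oscillations of $Z_n$ by $C_LJ^{1/p-1/2}$. This tends to $0$ as $J\to\infty$.

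\emph{Case (II).} Each of the processes has the form
\begin{align}\label{average}
F_n(t)=\vol(t)^{-1}\int_{(0,t]}F_n^0(t')\dd t',
\end{align}
where $F_n^0$ is defined with $z_n$ in place of $\bar z_n$. By (\ref{normbound}), $\E F_n^0(t')^2\leq C_L$ for $t'\in\cT$ with $t'\leq2^L\bm1$. The Cauchy--Schwarz inequality then gives $|F_n(t)-F_n(t')|\leq\mathcal{O}_{\mathbf P}(1)|t-t'|^{1/2}$ uniformly on $\cT^L$.
\end{proof}

\subsection{Localizing the estimator}

We first derive the drift from (B2).

\begin{lemma}\label{lem:drift}
With probability tending to one, for all $t\in\cT_n$ with $n_\ast\vol(t)\geq\log^2n$,
\[
\pm D_n^\pm(t)\geq cV(t)H(t)^\beta,\qquad N_n^\pm(t)\leq CV(t).
\]
\end{lemma}
\begin{proof}
We claim that, with probability tending to one, for all $h\leq\bm1$ with $n\vol(h)\geq\log^{3/2}n$,
\begin{align}\label{good}
\#I_h\leq Cn\vol(h),\qquad\text{and}\qquad|w_h|^2\geq cnV(h)\ \text{ if }h\in\cH.
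\end{align}
By informativeness there are $\ell$ and $c>0$ with $\Prob(|w(\bm U_\ell)|^2\geq c)\geq c$. Since $\pi$ is bounded below, $Q_h$ contains an i.i.d. uniform subsample of binomial size with mean at least $cn\vol(h)$. Split it into groups of $\ell$ points and use Lemma \ref{lem:w}(3). Chernoff's bound shows that (\ref{good}) fails for a given $h$ with probability at most $C\exp(-cn\vol(h))$. There are $\mathcal{O}(\log^dn)$ vectors $h\leq\bm1$ with dyadic coordinates and $n\vol(h)\geq2^{-d}\log^{3/2}n$, so a union bound covers them. Both $\#I_h$ and $|w_h|^2$ are nondecreasing in $h$, and the claim follows after changing the constants.

Work on the event (\ref{good}). Let $h\in\cH$ satisfy $h\leq\bm1$ and $n\vol(h)\geq c\log^2n$. Put $\omega=\epsilon H(h)$, where $\epsilon\leq\omega_0$ is a small constant with $C_0\epsilon<1$. Let $\epsilon'=(C_0\epsilon)^{1/\max_{k\leq s}\alpha_k}$. Then $Q_h\cap Q_{r(C_0\omega)}$ lies in the rectangle obtained from $Q_h$ by shrinking, by the factor $\epsilon'$, a coordinate that attains $H(h)$. For large $n$ it therefore contains at most $C\epsilon'n\vol(h)$ design points.

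Apply (\ref{onesided}) to $f_\omega^+$, and use (B2) and the Cauchy--Schwarz inequality:
\begin{align*}
\ip{w_h}{f_0(X)}-|w_h|^2\theta_0&\geq|w_h|^2\omega^\beta-|w_h|\,C_0\omega\,(C\epsilon'n\vol(h))^{1/2}\\
&\geq|w_h|^2\omega^\beta\big\{1-C(\epsilon')^{1/2}\omega^{1-\beta}h_1^{-\nu}\big\}.
\end{align*}
Here $\omega^{1-\beta}h_1^{-\nu}$ equals $\epsilon^{\nu/\alpha}\leq1$ in case (I), and equals $1$ in case (II). The constant $C$ does not depend on $\epsilon$, so we can fix $\epsilon$ such that the expression in braces is at least $1/2$. Thus
\[
\ip{w_h}{f_0(X)}-|w_h|^2\theta_0\geq cnV(h)H(h)^\beta.
\]
In case (II) the same bound holds for $\bar w_h$. To see this, apply it to $ah$ for $a\in[1/2,1]^d$, and use (\ref{onesided}) for the other values of $a$. Also $N_h\leq Ch_1^{2\nu}\#I_h\leq CnV(h)$ in both cases. Setting $h=rt$ and using (\ref{rescale}) proves the lemma.
\end{proof}

\begin{proposition}\label{prop:localize}
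For every $u\in\R$ and $\epsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Prob\Big(\sup_{t\in\cT_n\setminus\cT^L}\U_n^\pm(t;u)>\epsilon\Big)=0.
\]
\end{proposition}
\begin{proof}
For $j\in\mathbb{Z}^d$ with $2^j=(2^{j_1},\ldots,2^{j_d})\in\cH$, let $\Delta_j=\{t\in\cT_n:2^j/2<t\leq2^j\}$. Put $V_j=V(2^j)$ and $H_j=H(2^j)$. We only consider nonempty cells, so $j_k\leq C\log n$ for all $k$, and $j_k\leq0$ for $k>s$. We have
\begin{align}\label{cell}
\E\sup_{\Delta_j}Z_n^2+\E\sup_{\Delta_j}N_n\leq CV_j.
\end{align}
For $N_n$ this follows from (\ref{normbound}). For $Z_n$ in case (I), apply Lemma \ref{lem:chain} conditionally on $X$, with the zero vector added to the family, and then use (\ref{normbound}). In case (II) use (\ref{average}) and (\ref{normbound}).

Choose $H_\ast\geq1$ so large that, on the event of Lemma \ref{lem:drift},
\[
D_n(t)-uN_n(t)\geq cV_jH_j^\beta\qquad(t\in\Delta_j)
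\]
whenever $H_j>H_\ast$ and $n_\ast\vol(2^j)\geq2^d\log^2n$. We bound the probability that this event occurs and $\sup_{\Delta_j}\U_n>\epsilon$, for three kinds of cells. Constants may now depend on $u$ and $\epsilon$.

\emph{Cells with $H_j\leq H_\ast$.} Since $D_n\geq0$, (\ref{cell}) and Markov's inequality give the bound $CV_j$. All coordinates of these $j$ are bounded above, so the bounds are summable.

\emph{Cells with $H_j>H_\ast$ and $n_\ast\vol(2^j)\geq2^d\log^2n$.} Chebyshev's inequality gives the bound
\[
\frac{CV_j}{(\epsilon+cV_jH_j^\beta)^2}\leq CH_j^{-\beta}\min\big\{V_jH_j^\beta,(V_jH_j^\beta)^{-1}\big\}.
\]
For integers $a\geq1$ and $b$, there are at most $C(a+|b|)^d$ cells with $2^{a-1}<H_j\leq2^a$ and $V_j=2^b$. Indeed, the first condition bounds each $j_k$ above by $Ca$, and the second then bounds each $j_k$ below by $-C(a+|b|)$. The sum of the bounds is therefore at most
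\[
C\sum_{a\geq1}2^{-a\beta}\sum_{b\in\mathbb{Z}}(a+|b|)^d\,2^{-|b+a\beta|}<\infty.
\]

\emph{Cells with $n_\ast\vol(2^j)<2^d\log^2n$.} We use the bound $CV_j$ again. For large $n$, $V_j\leq\vol(2^j)$ on these cells. There are at most $C(\log n+|b|)^d$ cells with $\vol(2^j)=2^b$. The total is thus $\mathcal{O}(n_\ast^{-1}\log^{d+2}n)$, which tends to $0$ because $n_\ast$ grows like a power of $n$.

The bounds for the first two kinds do not depend on $n$ and form a convergent series. Since $\cT_n\setminus\cT^L$ is covered by the cells with $\max_k|j_k|\geq L$, the proposition follows.
\end{proof}

\subsection{Localizing the limit}

\begin{proposition}\label{prop:limit}
For each $u$, almost surely $0<M^\pm(u)<\infty$ and $M^\pm(u)=M_L^\pm(u)$ for all large $L$. Moreover,
\[
(M_n^+(u),M_n^-(u))\rightsquigarrow(M^+(u),M^-(u)).
\]
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:compact} on $\cT^{L'}\setminus\cT^L$, use the portmanteau theorem, and let $L'\to\infty$. Proposition \ref{prop:localize} then gives, for each $\epsilon>0$,
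\begin{align}\label{limitout}
\lim_{L\to\infty}\Prob\Big(\sup_{t\in\cT\setminus\cT^L}\U(t;u)>\epsilon\Big)=0.
\end{align}
In particular, $M(u)<\infty$.

Let $t=a\bm1$ with $a\downarrow0$. The variance of $Z(t)$ is a constant multiple of $V(t)$, and the constant is positive because $\int\bar g_t\cdot e>0$. On the other hand, $N(t)=\mathcal{O}(V(t))$, and $|D(t)|\leq CV(t)^{1/2}\vol(t)^{1/2}$ by the Cauchy--Schwarz inequality. Hence $\Prob(\U(a\bm1;u)>0)\to1/2$. The event that $\U(i^{-1}\bm1;u)>0$ for infinitely many integers $i$ thus has probability at least $1/2$. It depends only on the white noise in arbitrarily small cubes around $0$. By Kolmogorov's zero-one law it has probability $1$, and so $M(u)>0$.

If $M(u)>\epsilon$ and the supremum in (\ref{limitout}) is at most $\epsilon$, then $M(u)=M_L(u)$. Letting $L\to\infty$ and then $\epsilon\downarrow0$ proves the first assertion, as $M_L(u)$ increases with $L$.

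Similarly, $N_n>0$ on $\cT^L$ with probability tending to one, and therefore
\[
\limsup_n\Prob(M_n(u)\neq M_{n,L}(u))\leq\Prob(M_L(u)\leq\epsilon)+\limsup_n\Prob\Big(\sup_{\cT_n\setminus\cT^L}\U_n>\epsilon\Big).
\]
The right side tends to $0$ as $L\to\infty$ and then $\epsilon\downarrow0$. For fixed $L$, the pair $M^\pm_{n,L}(u)$ converges to $M_L^\pm(u)$ by Proposition \ref{prop:compact}. This proves the weak convergence.
\end{proof}

\subsection{Completion of the proof}

Almost surely, the conclusions of Proposition \ref{prop:limit} hold for all rational $u$. The function $M^+$ is finite and convex, hence continuous. For rational $u$, $u'>u$ and large $L$,
\[
M^+(u')\geq M^+(u)+(u'-u)\inf_{\cT^L}N^+.
\]
So $M^+$ is strictly increasing and tends to $\infty$ as $u\to\infty$. Likewise, $M^-$ is strictly decreasing and tends to $\infty$ as $u\to-\infty$. Both are positive. Hence $M^+-\kappa M^-$ has a unique zero, and by the switching relations this zero is $\mathbb{S}_\kappa$.

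Next we show that, for each $u$,
\begin{align}\label{noatom}
\Prob\big(M^+(u)=\kappa M^-(u)\big)=0.
\end{align}
By Proposition \ref{prop:limit} it suffices to prove this for $M_L^\pm$. Let $\phi$ be the restriction of $e$ to $Q_{2^L\bm1}$, and let $\zeta=\int\phi\cdot\mathrm{d}\mathbb{W}/\int|\phi|^2$. Since $\int\bar g_t^\pm\cdot\phi=N^\pm(t)$ on $\cT^L$, the Gaussian processes $Z^\pm-\zeta N^\pm$ on $\cT^L$ are jointly independent of $\zeta$. Given these processes, $M_L^+(u)-\kappa M_L^-(u)$ is strictly decreasing in the nondegenerate Gaussian variable $\zeta$. This proves (\ref{noatom}), and shows that $\mathbb{S}_\kappa$ has no atoms.

By (\ref{switch}), Proposition \ref{prop:limit} and (\ref{noatom}),
\[
\liminf_n\Prob(\hat u_n\leq u)\geq\Prob(\mathbb{S}_\kappa<u),\qquad\limsup_n\Prob(\hat u_n<u)\leq\Prob(\mathbb{S}_\kappa\leq u)
\]
for every $u$. Hence $\hat u_n\rightsquigarrow\mathbb{S}_\kappa$.\qed

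\section{Proofs of Theorems \ref{thm:pivot} and \ref{thm:lower}}\label{sec:proof2}

\begin{proof}[Proof of Theorem \ref{thm:pivot}]
By (\ref{separable}) and the homogeneity of $\psi$, we have $D^\pm(t)=\pm c^\pm\lambda t_1^{\alpha+\nu+d}$ in case (I). In case (II),
\[
D^\pm(t)=\pm\vol(t)\sum_{k\leq s}\frac{2^{1-d}c_k^\pm}{\alpha_k+2}\,\lambda_kt_k^{\alpha_k}.
\]
Let $\tilde D^\pm$ and $\tilde M^\pm$ correspond to $\lambda_k\equiv1$. Let $a\in\cH$ solve
\[
\lambda_ka_k^{\alpha_k}\vol(a)^{1/2}=1\quad(k\leq s),\qquad a_k=1\quad(k>s).
\]
The map $t\mapsto at$ is a bijection of $\cT$. With $A=V(a)$, we have
\[
N^\pm(at)=AN^\pm(t),\qquad D^\pm(at)=A^{1/2}\tilde D^\pm(t),\qquad Z^\pm(a\,\cdot)=_dA^{1/2}Z^\pm(\cdot),
\]
the last identity holding jointly for the two signs. Hence
\[
\big(M^+(u),M^-(u)\big)_u=_dA^{1/2}\big(\tilde M^+(A^{1/2}u),\tilde M^-(A^{1/2}u)\big)_u.
\]
It follows that $\mathbb{S}_\kappa=_dA^{-1/2}\mathbb{D}_\kappa$ and $M^+(0)/M^-(0)=_d\mathbb{L}$. Solving for $a$ gives $\vol(a)^{-1/2}=\prod_{k\leq s}\lambda_k^{1/(\alpha_k(2+\gamma))}$. In case (I) this means $a_1=\lambda^{-2/(2\alpha+d)}$. In both cases $A^{-1/2}=K$, which proves (1).

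By Proposition \ref{prop:limit} and (\ref{noatom}), $\mathbb{L}$ is positive and finite and has no atoms. Theorem \ref{thm:limit} gives
\[
\Prob(\hat\theta_n(\kappa_1)>\theta_0)\to\Prob(\mathbb{L}<\kappa_1)=\eta/2,\qquad\Prob(\hat\theta_n(\kappa_2)<\theta_0)\to\Prob(\mathbb{L}>\kappa_2)=\eta/2.
\]
If both events occur, then (\ref{switch}) gives $\kappa_2M_n^-(0)\leq M_n^+(0)\leq\kappa_1M_n^-(0)$. Since $\kappa_1<\kappa_2$, this forces $M_n^-(0)\leq0$, which has probability tending to $0$. The coverage statement follows. The bound on the length is immediate from Theorem \ref{thm:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) Take $f=f^+_{\omega_n}$ from (B2). Then $Tf-\theta_0=\delta_n$ and
\[
\int|f-f_0|^2\pi\leq C\omega_n^{2+\gamma}\leq C\sigma^2/n.
\]
The Kullback--Leibler divergence between the two sampling distributions is therefore bounded. The two-point bound \cite[Theorem 2.2]{tsybakov} proves the claim.

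(2) By Lemma \ref{lem:kernel}(1) and (3), there is a sign for which $0\in\cC^\pm(X)$ for almost every design. Fix such a design and $f\in\cF$. There are $f_i\in\pm\cF$ with $Tf_i=1$ and $f_i(X)\to0$. For $b>0$, the functions $f\pm bf_i$ belong to $\cF$ and have target $Tf\pm b$. Their values at the design points converge to those of $f$, so the conditional laws of $Y$ converge in total variation. Under $f$, the interval therefore contains $Tf\pm b$ with probability at least $1-\eta$. By Fatou's lemma, it contains infinitely many of the points $Tf\pm b$, $b=1,2,\ldots$, with probability at least $1-\eta$.
\end{proof}

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:w}}

It suffices to treat the sign $+$, since $-\cF$ also satisfies Assumption \ref{a:shape}. The set $\cC(\bm x)$ is the translate by $e(\bm x)$ of the closed convex cone $\mathrm{cl}\{f(\bm x):f\in\cF,\ Tf=0\}$. Minimality of $w$ gives $\ip{w}{z-w}\geq0$ for all $z\in\cC(\bm x)$, which is (2).

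Taking $z=e(\bm x)$ and $z=2w-e(\bm x)$ gives $\ip{w}{e(\bm x)}=|w|^2$, and $|w|\leq|e(\bm x)|$ by minimality. For $f\in\cF$, the function $f-(Tf)e$ lies in $\cF$ and is annihilated by $T$. Taking $z=w+f(\bm x)-(Tf)e(\bm x)$ completes the proof of (1).

The restrictions of $w$ to $\bm x'$ and $\bm x''$ lie in $\cC(\bm x')$ and $\cC(\bm x'')$. This gives (3).

For (4), note that $w_h$ is the point of minimal norm in
\[
\mathrm{cl}\{(f(X_i/h))_{i\in I_h}:f\in\cF,\ Tf=h_1^\nu\}.
\]
If $f\in\cF$ has $Tf=(h_1')^\nu$, then $\tilde f=f((h/h')\,\cdot)$ belongs to $\cF$. It has $T\tilde f=h_1^\nu$ and $\tilde f(X_i/h)=f(X_i/h')$. So the restriction of $w_{h'}$ to $I_h$ lies in the displayed set. Hence $\ip{w_h}{w_{h'}}\geq|w_h|^2$, which is (4).\qed

\subsection{Proof of Lemma \ref{lem:kernel}}

Fix a sign, and let $\bm U_\ell=(U_1,\ldots,U_\ell)$ be the initial segments of an i.i.d. uniform sequence. By Assumption \ref{a:shape}(3), $\cC(\bm x)$ is the closure of $\{f(\bm x)\}$ for $f$ in a fixed countable family. So $w$ is measurable. It is equivariant under permutations, by uniqueness.

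Let $W_\ell$ be the component of $w(\bm U_\ell)$ at $U_1$, and put
\[
a_\ell=\E|W_\ell|^2=\ell^{-1}\E|w(\bm U_\ell)|^2\leq\sup_B|e|^2,\qquad\phi_\ell(U_1)=\E(W_\ell\mid U_1).
\]
Choose a subsequence along which $a_\ell\to\liminf a_\ell$ and $\phi_\ell$ converges weakly in $L_2$ to some $g$. Then $\E|g(U_1)|^2\leq\liminf a_\ell$.

Fix $b\geq2$. For $\ell\geq b$, the first $b$ components of $w(\bm U_\ell)$ form a vector in $\cC(\bm U_b)$. This set is closed and convex, so it also contains the conditional expectation of that vector given $\bm U_b$. We compute this expectation approximately.

The indices $2,\ldots,\ell$ contain $\lfloor(\ell-1)/(b-1)\rfloor$ disjoint groups $J$ of size $b-1$. The variables
\[
\E\big(W_\ell\mid U_1,(U_i)_{i\in J}\big)-\phi_\ell(U_1)
\]
are projections of $W_\ell$ onto mutually orthogonal subspaces of $L_2$, and they have equal norms by symmetry. Bessel's inequality gives
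\[
\E\big|\E(W_\ell\mid\bm U_b)-\phi_\ell(U_1)\big|^2\leq\frac{a_\ell}{\lfloor(\ell-1)/(b-1)\rfloor}\to0.
\]
The same holds for the other $b-1$ components. Along the subsequence, the conditional expectation of the vector therefore converges weakly in $L_2$ to $g(\bm U_b)$. The square integrable random vectors that lie in $\cC(\bm U_b)$ almost surely form a closed convex subset of $L_2$, and such a set is weakly closed. This proves (1) for $b\geq2$, and the case $b=1$ follows by restriction.

By (1) and Lemma \ref{lem:w}(2),
\[
0\leq\ell^{-1}\E|w(\bm U_\ell)-g(\bm U_\ell)|^2\leq\E|g(U_1)|^2-a_\ell.
\]
Since $\E|g(U_1)|^2\leq\liminf a_\ell$, the right side tends to $0$ along the full sequence. Passing to the limit in $\ip{w}{e}=|w|^2$ completes the proof of (2).

If $g=0$, then (1) gives $w(\bm U_\ell)=0$ almost surely for all $\ell$. The converse follows from (2). If $g^+$ and $g^-$ are both nonzero, then (2) and the law of large numbers show that $w^+(\bm U_\ell)$ and $w^-(\bm U_\ell)$ are both nonzero with probability tending to one. This proves (3).\qed

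\subsection{Proof of Proposition \ref{prop:examples}}

Parts (1) and (2) of Assumption \ref{a:shape} are clear in each example. Part (3) holds for cones of continuous functions because $\R\times C(B;\R^q)$ is a separable metric space. In Example \ref{ex:iso}, monotone step functions with rational corners and values form a countable dense set.

\smallskip\noindent\textbf{(Step 1: informativeness).} It suffices to find an open set of configurations on which $|Tf|\leq C\max_i|f(x^i)|$ for all $f\in\cF$. Write $M$ for this maximum.

In Example \ref{ex:iso}, take one point in the positive orthant and one in the negative orthant.

In Examples \ref{ex:cvx} and \ref{ex:grad}, take $d+1$ points whose convex hull contains the ball of radius $3\rho$ about $0$, and one more point $y$ with $|y|<\rho$. Then $f\leq M$ on that ball. For $|x|\leq\rho$ we have $f(x)\geq2f(y)-f(2y-x)\geq-3M$. This bounds both $f(0)$ and $\nabla f(0)$.

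In Example \ref{ex:field}, we have $f(0)\cdot x^i\leq M|x^i|$ for each $i$. This bounds $f(0)$ when the convex hull of the points contains a ball about $0$.

In Example \ref{ex:m}, take $m$ distinct points in each of $(-1,-1/2)$, $(-1/2,1/2)$ and $(1/2,1)$. The divided differences of the two outer groups are values of $f^{(m-1)}/(m-1)!$. They bound the monotone function $f^{(m-1)}$ on $[-1/2,1/2]$. Divided differences of the middle group then bound each lower derivative at some point of this interval, and integration bounds it throughout.

\smallskip\noindent\textbf{(Step 2: Assumption \ref{a:regular}).} In Examples \ref{ex:grad}--\ref{ex:m}, (B1) is Taylor's theorem, with $f_\ast$ the Taylor polynomial of degree $\alpha-1$. For (B2), take a smooth $\chi$ supported in $B$ with $T\chi=1$. The constraint is local and holds strictly near $0$. Hence $f_0\pm\epsilon a^\alpha\chi(\cdot/a)\in\cF$ for a small fixed $\epsilon$ and all small $a$. Choose $a$ so that $\epsilon a^{\alpha-\nu}=\omega^\beta$.

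In Example \ref{ex:iso}, let $f_\omega^+=\max(f_0,\theta_0+\omega)$ on $\{x\geq0\}$ and $f_\omega^+=f_0$ elsewhere. This function is nondecreasing and differs from $f_0$ by at most $\omega$. By (B1) and monotonicity, it equals $f_0$ as soon as $x_k\geq C\omega^{1/\alpha_k}$ for some $k\leq s$. The construction of $f_\omega^-$ is symmetric.

In Example \ref{ex:cvx}, let $\varphi=f_0-f_\ast$. On $\{y\in\mathcal{X}:\max_{k\leq s}|y_k|=1\}$, both $\psi(y)$ and $\psi(y)-2\psi(y/2)$ are bounded below by a positive constant. By convexity, $\varphi(x)-2\varphi(x/2)$ is nondecreasing along rays from $0$, and so is $\varphi$ once it is positive. Hence (B1) gives $C$ such that, for all small $\omega$,
\[
\varphi(x)\geq\omega\quad\text{and}\quad\varphi(x)-2\varphi(x/2)\geq\omega\qquad(x\in B\setminus Q_{r(C\omega)}).
\]
In particular $\varphi\geq0$ on $B$, by continuity. Also $\varphi\leq C'\omega$ on $Q_{r(C\omega)}$. We take $f_\omega^+=f_\ast+\max(\varphi,\omega)$ and $f_\omega^-=f_\ast+\varphi^-$, where
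\[
\varphi^-(x)=\inf\{\mu\varphi(x/\mu)-(1-\mu)\omega:0<\mu\leq1,\ x\in\mu B\}.
\]
The function $\varphi^-$ is the lower convex hull of the graph of $\varphi$ and the point $(0,-\omega)$. It is closed and convex on a polytope, hence continuous \cite[Theorem 10.2]{rockafellar}. It satisfies $\varphi^-(0)=-\omega$ and $-\omega\leq\varphi^-\leq\varphi$. Convexity of $\varphi$ along the ray through $x$ gives
\[
\mu\varphi(x/\mu)-(1-\mu)\omega\geq\varphi(x)+(1-\mu)\{\varphi(x)-2\varphi(x/2)-\omega\}.
\]
So $\varphi^-=\varphi$ outside $Q_{r(C\omega)}$. This proves (B2).

\smallskip\noindent\textbf{(Step 3: kernels).} In Example \ref{ex:iso}, when no $x^i$ is $0$, the vector $w^\pm(\bm x)$ is the indicator of $\{\pm x^i\geq0\}$. This identifies $g^\pm$.

In Example \ref{ex:cvx}, fix a sign. By Lemma \ref{lem:kernel}(1), almost surely there are $f_\ell\in\pm\cF$ with $f_\ell(0)=1$ and $f_\ell(U_i)\to g^\pm(U_i)$ for every $i$. The points $U_i$ are dense. So $f_\ell$ converges locally uniformly in the interior of $B$ to a function $f$ with $\pm f$ convex and $f(0)=1$ \cite[Theorem 10.8]{rockafellar}. This function is determined by $U_2,U_3,\ldots$, and $f(U_1)=g^\pm(U_1)$. By Fubini's theorem, $g^\pm=f$ almost everywhere.

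Let $\tilde g^\pm$ denote the functions in (\ref{cvxkernel}). They belong to $\pm\cF$ and equal $1$ at $0$. Lemma \ref{lem:kernel}(2) and the minimality of $w^\pm$ give $\int(g^\pm)^2\leq\int(\tilde g^\pm)^2$. It therefore suffices to show that $\int\tilde g^\pm f\geq\int(\tilde g^\pm)^2$. For the sign $+$ this is Jensen's inequality.

For the sign $-$, let $y$ lie on the boundary of $B$, and put $k(\rho)=1-\frac{d+2}{d+1}\rho$. Then $\int_0^1k(\rho)\rho^d\dd\rho=0$, which gives $\int(\tilde g^-)^2=\int\tilde g^-$. Moreover, $k$ changes sign once, from positive to negative, and $(1-f(\rho y))/\rho$ is nondecreasing in $\rho$. Hence $\int_0^1k(\rho)(1-f(\rho y))\rho^{d-1}\dd\rho\leq0$. Integrating over $y$ gives $\int\tilde g^-f\geq\int\tilde g^-$, as required.

\smallskip\noindent\textbf{(Step 4: separability).} In Examples \ref{ex:iso} and \ref{ex:cvx}, (\ref{separable}) follows by inserting the kernels. The mixed terms of a quadratic form integrate to zero by symmetry.

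In Example \ref{ex:grad}, the map $f\mapsto-f(-\,\cdot)$ takes $\cF$ onto $-\cF$ and preserves $T$. So $g^-(x)=-g^+(-x)$, while $\psi$ is even. In Example \ref{ex:field}, the map $f\mapsto f(-\,\cdot)$ has the same two properties. So $g^-(x)=g^+(-x)$, while $\psi$ is odd. In both examples $\int g^-\cdot\psi=-\int g^+\cdot\psi$, and we take $c^\pm=1$ and $\lambda=\int g^+\cdot\psi$. This number is positive by Lemma \ref{lem:drift} and Proposition \ref{prop:compact}, applied with a uniform design.

In Example \ref{ex:m}, $\psi(x)=\lambda x^m$ with $\lambda=f_0^{(m)}(0)/m!$, and we take $c^\pm=\pm\int g^\pm(x)x^m\dd x$.\qed

\subsection{Proof of Proposition \ref{prop:oracle}}

Fix $h'$ with $N=N^+_{h'}>0$. By (\ref{def:est}) and (\ref{onesided}),
\[
\hat\theta_n-\theta_0\leq b_{h'}^++\frac{|\ip{w^+_{h'}}{\xi}|}{N}+\sup_h\frac{|\ip{w_h^-}{\xi}|}{N_h^-+N}.
\]
The second term has expectation at most $\tau N^{-1/2}$. The third is at most
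\[
\sum_{i\geq0}(2^{i-1}N)^{-1}\sup_{h:N_h^-\leq2^iN}|\ip{w_h^-}{\xi}|.
\]
By Lemma \ref{lem:w}(4) and Lemma \ref{lem:chain}, the $i$-th supremum has expectation at most $C_p\tau(2^iN)^{1/2}$. Summing over $i$ and optimizing over $h'$ bounds $\E(\hat\theta_n-\theta_0)_+$. For the negative part, fix $h$ and exchange the roles of the two blocks.\qed

\section{An auxiliary lemma}\label{sec:aux}

The following is the usual dyadic chaining bound, in the form used above.

\begin{lemma}\label{lem:chain}
Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\R^q$ with $\E|\xi_i|^p\leq\tau^p$, where $p>2$. Let $\mathcal{W}\subset\R^{nq}$ satisfy $|w-w'|^2\leq\big||w|^2-|w'|^2\big|$ for all $w,w'\in\mathcal{W}$. Suppose that the numbers $|w|^2$, $w\in\mathcal{W}$, lie in an interval of length $b$. Then
\[
\Big(\E\sup_{w,w'\in\mathcal{W}}|\ip{w-w'}{\xi}|^p\Big)^{1/p}\leq C_p\tau b^{1/2}.
\]
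\end{lemma}
\begin{proof}
The Marcinkiewicz--Zygmund and Minkowski inequalities give $(\E|\ip{a}{\xi}|^p)^{1/p}\leq C_p\tau|a|$ for every $a\in\R^{nq}$. At level $i\geq0$, divide the interval into $2^i$ equal parts. For each part that contains some $|w|^2$, choose one such $w$ as its representative.

For $i\geq1$, a representative at level $i$ is within distance $(2^{1-i}b)^{1/2}$ of the representative of the parent interval. The maximum of the corresponding increments of $\ip{\cdot}{\xi}$ therefore has $L_p$ norm at most $C_p\tau2^{i/p}(2^{1-i}b)^{1/2}$. Every $w\in\mathcal{W}$ is the limit of its representatives, and these bounds are summable because $p>2$.
\end{proof}

\end{document}
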